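\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\core}{\operatorname{core}}

\newtheorem{theorem}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the core of a balanced capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Radul proved that an upper-semicontinuous normed capacity on a compactum is
dominated on closed sets by a regular probability measure exactly when it is
balanced (with non-negative weights). We give a short proof of this analogue of
the Bondareva-Shapley theorem. For finitely many closed sets we take a
probability measure which minimizes the sum of the squared deficits, and we use
the deficits themselves as weights in the balancedness condition. Only the
theorems of Riesz and Tychonoff are quoted. No separation or extension of
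functionals is needed, and the finite case is not assumed.
\end{abstract}

\maketitle

\section{Introduction}

A capacity in the sense of Choquet \cite{Ch} is a monotone set function which
need not be additive. We deal with upper-semicontinuous normed capacities on
compact Hausdorff spaces, as in \cite{NZ}. Such a capacity is a cooperative game
whose coalitions are the closed sets, and its core is formed by the probability
measures which dominate it.

Bondareva \cite{Bond} and Shapley \cite{Shap} showed that the finite games with
non-empty core are precisely the balanced ones. The textbook proof uses linear
programming duality; proofs by fixed points are given in \cite{FU}. Schmeidler
\cite{Sch} extended the theorem to non-negative games on infinite sets, with a
finitely additive core (see also \cite{Kan}). For games bounded below, Bartl and
Pint\'er \cite{BP} deduce it from the finite theorem by compactness, and Cornet
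and Pint\'er \cite{CP} deduce it from a fundamental theorem of asset pricing.
The version for capacities on compacta, with a core of regular $\sigma$-additive
measures, is due to Radul \cite[Theorem 1]{Rad}. His proof of necessity enlarges
the closed sets and passes to continuous functions. His proof of sufficiency
builds a superadditive functional and then a linear functional above it, by the
Hahn-Banach method of one-dimensional extensions and Zorn's Lemma.

In Section 2 we give a simpler proof of Radul's theorem. Necessity is one
integration, and sufficiency is one differentiation at a point of minimum. The
enlargement of sets, the auxiliary functional and the extension process all
disappear. The closest earlier argument is that of \cite{BP}, with which we
share the reduction to finitely many sets. After this reduction, \cite{BP}
passes to a finite field of sets, defines a game on its atoms and quotes the
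finite Bondareva-Shapley theorem. Here these steps, together with the proof of
the quoted theorem, are replaced by formulas (\ref{der}) and (\ref{sq}) below.
The theorems of Riesz and Tychonoff serve only to prove the standard
Lemma~\ref{comp}, which does not involve capacities.

The device of minimizing a sum of squares is old. A sum of squared positive
parts appears in the proof of the minimax theorem by Brown and von Neumann
\cite{BN}, and least squares yield theorems of the alternative in \cite{Dax} and
\cite{CHP}. For finite cooperative games, related ideas occur in Lehrer's
allocation processes, which approach the core by paying one player at a time
\cite{Leh}, and in the search for the closest balanced game \cite{GGLM}. Our
contribution is to apply the device directly on the space of probability
measures. There the first-order condition is exactly the hypothesis in the
definition of balancedness.

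\section{Balanced capacities}

Throughout, $X$ is a compactum, that is, a non-empty compact Hausdorff space. We
write $\F(X)$ for the family of its closed subsets, $C(X)$ for the space of
continuous real functions with the $\sup$-norm, $\chi_A$ for the characteristic
function of a set $A$, and $c_X$ for the constant function with value $c$. For
$s\in\R$ put $s^+=\max\{s,0\}$.

A {\it capacity} on $X$ is a monotone function $\nu:\F(X)\to[0,1]$ with
$\nu(\emptyset)=0$ and $\nu(X)=1$ which is upper-semicontinuous: whenever
$\nu(F)<a$, the same inequality holds for all closed subsets of some
neighborhood of $F$.

\begin{df}\label{bal}
A capacity $\nu$ is balanced if
$$\sum_{i=1}^n\lambda_i\chi_{A_i}\le 1_X\quad\text{implies}\quad
\sum_{i=1}^n\lambda_i\nu(A_i)\le 1$$
for all $n$, all $A_1,\dots,A_n\in\F(X)$ and all $\lambda_1,\dots,\lambda_n\ge0$.
\end{df}

The number $1$ may be replaced on both sides by any $c\ge0$: apply the
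definition to the weights $\lambda_i/c'$ with $c'>c$ and let $c'\to c$.

The definition in \cite{Rad} is printed with $\lambda_i\in\R$, but non-negative
weights are meant. They are the ones used in the proof there and in the
definition from \cite{Sch} which it adapts. With signed weights the necessity
part of the theorem would be false. Indeed, the capacity on $X=\{1,2\}$ which
vanishes on both points is dominated by every probability measure, while
$2\chi_X-\chi_{\{1\}}-\chi_{\{2\}}=1_X$ gives the sum $2$.

Let $PX$ be the set of regular $\sigma$-additive Borel probability measures on
$X$. It is convex and contains the Dirac measure $\delta_x$ of each $x\in X$.
Write $\mu(\varphi)=\int_X\varphi\,d\mu$. The Riesz Theorem
\cite[Theorem 7.2 and Corollary 7.6]{Fol} states that this identifies $PX$ with
the set of positive linear functionals on $C(X)$ which take the value $1$ at
$1_X$, and that
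\begin{equation}\label{riesz}
\mu(A)=\inf\{\mu(\varphi)\mid\varphi\in C(X),\ \varphi\ge\chi_A\}
\qquad\text{for }A\in\F(X).
\end{equation}
We give $PX$ the topology of pointwise convergence on $C(X)$.

\begin{lemma}\label{comp}
The space $PX$ is compact, and the function $\mu\mapsto\mu(A)$ is
upper-semicontinuous on $PX$ for each $A\in\F(X)$.
\end{lemma}

\begin{proof}
Linearity, positivity and $\mu(1_X)=1$ are closed conditions. So $PX$ is a
closed subset of $\prod_{\varphi\in C(X)}[-\|\varphi\|,\|\varphi\|]$, which is
compact by the Tychonoff Theorem. By (\ref{riesz}), the function
$\mu\mapsto\mu(A)$ is an infimum of continuous functions.
\end{proof}

\begin{df}\label{core}
The core of a capacity $\nu$ is the set
$$\core\nu=\{\mu\in PX\mid\mu(A)\ge\nu(A)\text{ for all }A\in\F(X)\}.$$
\end{df}

\begin{theorem}[Radul]\label{main}
Let $\nu$ be a capacity on a compactum $X$. Then $\core\nu\ne\emptyset$ exactly
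when $\nu$ is balanced.
\end{theorem}

\begin{proof}
Necessity. Let $\mu\in\core\nu$, and let $\sum_i\lambda_i\chi_{A_i}\le1_X$ with
$\lambda_i\ge0$ and $A_i\in\F(X)$. Integration with respect to $\mu$ gives
$\sum_i\lambda_i\nu(A_i)\le\sum_i\lambda_i\mu(A_i)\le1$.

Sufficiency. Let $\nu$ be balanced. By Lemma \ref{comp}, each condition
$\mu(A)\ge\nu(A)$ defines a closed subset of the compact space $PX$. So it is
enough to satisfy these conditions for finitely many sets
$A_1,\dots,A_n\in\F(X)$. Consider the sum of the squared deficits
$$D(\mu)=\sum_{i=1}^n\bigl((\nu(A_i)-\mu(A_i))^+\bigr)^2,\qquad\mu\in PX.$$
The function $s\mapsto(s^+)^2$ is non-decreasing and has derivative $2s^+$ at
every $s\in\R$. By Lemma \ref{comp}, $D$ is therefore lower-semicontinuous and
attains its minimum at some $\mu\in PX$. Put
$$\lambda_i=(\nu(A_i)-\mu(A_i))^+,\qquad c=\sum_{i=1}^n\lambda_i\mu(A_i)\ge0.$$

Take any $x\in X$. Since $(1-t)\mu+t\delta_x\in PX$ for $t\in[0,1]$, the
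minimality of $\mu$ gives
\begin{equation}\label{der}
0\le\frac{d}{dt}\Big|_{t=0+}D\bigl((1-t)\mu+t\delta_x\bigr)
=2\sum_{i=1}^n\lambda_i\bigl(\mu(A_i)-\chi_{A_i}(x)\bigr).
\end{equation}
This says that $\sum_i\lambda_i\chi_{A_i}\le c_X$. As $\nu$ is balanced, we get
$\sum_i\lambda_i\nu(A_i)\le c$, that is,
\begin{equation}\label{sq}
0\ge\sum_{i=1}^n\lambda_i\bigl(\nu(A_i)-\mu(A_i)\bigr)=\sum_{i=1}^n\lambda_i^2.
\end{equation}
Hence all $\lambda_i$ vanish, and $\mu(A_i)\ge\nu(A_i)$ for each $i$.
\end{proof}

The proof uses neither the monotonicity nor the upper-semicontinuity of $\nu$.
Thus Theorem \ref{main} holds for any real function $\nu$ on any family of
closed subsets of $X$, if the sets in Definitions \ref{bal} and \ref{core} are
taken from that family.

The same argument proves Schmeidler's theorem \cite{Sch} for a non-negative
normed game on a field of sets $\Sigma$. One replaces $PX$ by the set of
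finitely additive probabilities on $\Sigma$. This is a closed convex subset of
$[0,1]^\Sigma$ which contains the Dirac measures, and the functions
$\mu\mapsto\mu(A)$ are continuous on it, so the Riesz Theorem is not needed in
that case.

\end{document}
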